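# Projected Gradient Descent with Generative Priors: A Short Convergence Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative networks allow a signal to be recovered from far fewer measurements than it has coordinates. The main theorem of Shah, Hyder, Asif and Hegde states that projected gradient descent performs this recovery at a linear rate from $O(kd\log n)$ Gaussian measurements. We give a short, self-contained proof based on one observation: rounding a vector is itself a network layer. The count of linear regions, which is needed anyway, therefore also supplies the finite set for the union bound. The proof needs no volumetric net, subspace embedding theorem, chaining or spectral norm estimate. It is uniform over signals and covers both piecewise linear and Lipschitz generators.

## 1 Introduction

### 1.1 Motivation

Many imaging systems record fewer numbers than there are pixels to reconstruct. In the linear case, one observes $y=Ax^*\in\mathbb R^m$ for an unknown $x^*\in\mathbb R^n$ with $m<n$. A generative prior compensates for the missing data by placing $x^*$ in the range $\mathcal S$ of a $d$-layer network $G:\mathbb R^k\to\mathbb R^n$. Recovery then amounts to solving

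$$\min_{x\in\mathcal S}F(x) \tag{1}$$

for a loss $F$. Although $\mathcal S$ is non-convex, Shah et al. [1, Theorem 1] state that projected gradient descent (PGD) converges linearly when $A$ is Gaussian and $m\ge Ckd\log n$. We ask how little machinery this fact requires.

### 1.2 Contributions

**Contribution I** is a proof of that theorem from first principles. It covers both classes of generators for which the matrix estimate invoked in [1] was established, with the same order of measurements. The admissible step sizes include those proposed in [1], and approximate projections need no extra argument.

**Contribution II** is a brief derivation of the nonlinear counterpart [1, Theorem 2] by the classical majorization method. We claim no new idea for this part.

### 1.3 Techniques

The descent step takes only a few lines. The difficulty is to control $A$ on infinitely many differences of points of $\mathcal S$ at once.

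For piecewise linear networks, the shortest earlier route we know has four stages. It counts linear regions, builds a net in each resulting subspace by comparing volumes, applies concentration on the nets, and extends the estimate from each net to its subspace by a bootstrapping argument [2, 3]. Lipschitz generators require separate tools.

We keep only the count and the concentration. Appending a rounding layer writes every normalized difference as one of $n^{O(kd)}$ grid vectors plus a remainder of $\ell_1$-norm at most one. The remainder need not be small, because it is a bounded combination of the $n$ coordinate vectors, which we simply include in the union bound. For Lipschitz generators, we round after the first layer instead of the last.

## 2 Background and Related Work

### 2.1 Generative networks

Bora et al. [2] proved a lower bound on $\|A(x-x')\|$ for $x,x'\in\mathcal S$, called the set-restricted eigenvalue condition (S-REC). They treat piecewise linear networks by subspace embeddings. They treat Lipschitz generators with bounded inputs by chaining, up to an additive slack. Recently, Scott, Plan and Yılmaz [4] obtained exact recovery, away from saturation, for piecewise linear networks with a final sigmoid.

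### 2.2 Projected gradient descent

The proof in [1] imports the S-REC and also takes the upper isometry constant of $A$ to be at most the lower one. This does not follow from $m\ge Ckd\log n$. Raj, Li and Bresler [5] noted that the conditions in the conference version were too stringent, and proved convergence under an assumed two-sided bound.

For Lipschitz generators and Gaussian matrices, Peng, Jalali and Yuan [6] combine quantization of the latent variable with a bound on the largest singular value of $A$. Theirs is the closest precedent for our Lipschitz case. Liu and Han [7] build on the chaining estimate of [2] and obtain the contraction factor that appears below.

### 2.3 Borrowed ideas

Step 1 of our proof is the classical count of cells in a hyperplane arrangement, applied layer by layer as in [2]. Step 3 is the Johnson–Lindenstrauss argument [8] with polarization. Step 4 adapts the contraction argument of Oymak, Recht and Soltanolkotabi [9].

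The simplification lies in Step 2, which combines two older devices. One is to quantize outputs and count the results, as in covering bounds from the pseudo-dimension [10]. The other is to enclose a set in a dilated convex hull of finitely many vectors [11]. We have not seen this combination used for generative priors. Every ingredient we use is proved below.

## 3 Main Algorithms and Analysis

We write $\|\cdot\|$ for the Euclidean norm and assume $n\ge2$ and $1\le k\le n$. A *flat* is an affine subspace. A *layer* is a map $x\mapsto(\sigma_i(\langle a_i,x\rangle+b_i))_i$ with at most $n$ outputs.

An activation $\sigma_i$ has $p$ *pieces* if $\mathbb R$ splits into at most $p$ intervals on each of which it is affine. It has $p$ *steps* if it is constant on each. Continuity is not required.

### 3.1 Contribution I: Solving linear inverse problems

#### 3.1.1 Algorithm

As in [1], we assume an oracle $P_G:\mathbb R^n\to\mathcal S$ satisfying

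$$\|P_G(w)-w\|^2\le\|x-w\|^2+\varepsilon\qquad\text{for all }w\in\mathbb R^n,\ x\in\mathcal S. \tag{2}$$

Theorem 1 of [1] concerns exact projection, $\varepsilon=0$.

> **Algorithm 1 (PGD).** Given $y=Ax^*$ and a step size $\eta$, set $x_0=0$. For $t=0,1,\dots$, compute
> $$w_t=x_t+\eta A^T(y-Ax_t),\qquad x_{t+1}=P_G(w_t).$$

#### 3.1.2 Analysis

The theorem in [1] inherits hypotheses on $G$ through its use of [2]. We make them explicit, in slightly greater generality. Remark 2 shows why differentiability alone is not enough.

**Definition 1 (Admissible generators).** A generator $G:\mathbb R^k\to\mathbb R^n$ is admissible with slack $\delta$ and complexity $K$ in either of the following cases.

- **(P)** $G$ consists of $d$ layers whose activations have $p$ pieces, with arbitrary weights and biases. Here $\delta\ge0$ and $K=kd\log(np)$.
- **(L)** $G=H\circ\varphi$, where $H$ is $L$-Lipschitz and $\varphi$ is a layer with monotone activations taking values in $[-R,R]$. Here $\delta>0$ and $K=k\log(n+LR/\delta)$.

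**Remark 1.** Case (P) contains ReLU networks, with $K=O(kd\log n)$ and no slack.

Case (L) contains every $L$-Lipschitz generator $G_0$ whose inputs are restricted to the ball of radius $R$. To see this, let $\varphi$ clip each coordinate to $[-R,R]$, and let $H$ project onto the ball and then apply $G_0$. Case (L) also contains sigmoid and tanh networks on all of $\mathbb R^k$.

A $d$-layer network with $O(1)$-Lipschitz activations and polynomially bounded weights has $L\le n^{O(d)}$. Thus $K=O(kd\log n)$ here too, in the regime $R,1/\delta\le n^{O(d)}$ of [2].

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be admissible, let $0<\theta<1$, and let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, where $m\ge CK/\theta^2$. With probability at least $1-4e^{-\theta^2m/256}$, the following holds simultaneously for all $x^*\in\mathcal S$, all oracles with $\varepsilon\le\delta^2$, and all $\eta>0$ such that*

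$$\rho:=2|1-\eta|+2\eta\theta<1.$$

*For every $t\ge0$, the iterates of Algorithm 1 satisfy*

$$\|x_{t+1}-x^*\|\le\rho\|x_t-x^*\|+2\delta. \tag{3}$$

*In particular, $\|x_t-x^*\|\le\rho^t\|x^*\|+2\delta/(1-\rho)$.*

**Proof.**

*Step 1: Counting.* We claim that a layer with $p$-piece activations maps a flat of dimension at most $r$ into a union of at most $(np)^r$ flats of dimension at most $r$. If the activations have $p$ steps, these flats are points.

Consider $j$ conditions of the form $\ell>0$ or $\ell\ge0$, with $\ell$ affine. They divide the flat into convex cells according to which conditions hold. Let $N(j,r)$ be the largest possible number of nonempty cells, so that $N(0,r)=N(j,0)=1$.

If the last condition splits a cell of the others, then its function $\ell$ is nonconstant on the flat and vanishes somewhere in that cell. The cell therefore meets the zero set of $\ell$ in the flat, which has dimension at most $r-1$. By induction,

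$$N(j,r)\le N(j-1,r)+N(j-1,r-1)\le j^r+j^{r-1}\le(j+1)^r.$$

The breakpoints of the layer give $j\le n(p-1)\le np-1$ conditions. On each cell the layer is affine, or constant in the case of steps. This proves the claim.

*Step 2: Rounding.* Call $u=x-x'$ a *secant* if $x\in\mathcal S\cup\{0\}$ and $x'\in\mathcal S$. We construct a finite set $Q\subset\mathbb R^n$, independent of $A$, such that $\log|Q|=O(K)$ and every secant has an expansion

$$u=\sum_{q\in Q}c_q\,q,\qquad \sum_{q\in Q}|c_q|\,\|q\|\le2(\|u\|+\delta). \tag{4}$$

First put the $n$ coordinate vectors in $Q$. Any remainder $h$ can then be expanded at a cost of $\|h\|_1$.

In case (P), applying Step 1 to each layer covers $\mathcal S$ by $(np)^{kd}$ flats of dimension at most $k$. Every secant lies in the linear span of two of them, which has dimension at most $2k+2$. Consider the map that clips each coordinate to $[-1,1]$ and rounds it toward zero to a multiple of $1/n$. This is a layer with $2n+1$ steps. By Step 1 again, it takes at most

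$$(np)^{2kd}(2n^2+n)^{2k+2}=e^{O(K)}$$

values on these spans. Add them to $Q$. For a secant $u\ne0$, rounding gives $u/\|u\|=q+h$ with $q\in Q$, $\|q\|\le1$ and $\|h\|_1\le1$. This proves (4).

In case (L), let $\psi$ be $\varphi$ with each output rounded toward zero to a multiple of $\delta/(2nL)$. By monotonicity, $\psi$ is a layer with at most $1+4nLR/\delta$ steps. By Step 1, the set $V=\{0\}\cup H(\psi(\mathbb R^k))$ has at most $1+(n+4n^2LR/\delta)^k=e^{O(K)}$ elements. Moreover,

$$\|G(z)-H(\psi(z))\|_1\le\sqrt n\,L\,\|\varphi(z)-\psi(z)\|\le\delta/2.$$

Add all differences of elements of $V$ to $Q$. Every secant is then $u=q+h$ with $q\in Q$ and $\|h\|_1\le\delta$. Since $\|q\|\le\|u\|+\delta$, this proves (4).

*Step 3: The union bound.* Let $E=I-A^TA$. For a standard normal $g$ and $|\lambda|\le1/4$,

$$\log\mathbb E\,e^{\lambda(g^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)\le2\lambda^2.$$

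For fixed $v\ne0$, the quantity $m\|Av\|^2/\|v\|^2$ is a sum of $m$ independent copies of $g^2$. The exponential Markov inequality with $\lambda=\pm\theta/16$ therefore gives

$$\Pr\left(|\langle v,Ev\rangle|>\tfrac\theta4\|v\|^2\right)\le2e^{-\theta^2m/128}.$$

Apply this to $v=a\pm b$, where $a,b$ range over the normalized nonzero elements of $Q$. For large enough $C$, the total failure probability is at most $4|Q|^2e^{-\theta^2m/128}\le4e^{-\theta^2m/256}$. Outside this failure event, polarization gives

$$|\langle a,Eb\rangle|\le\tfrac\theta{16}\left(\|a+b\|^2+\|a-b\|^2\right)=\tfrac\theta4.$$

Expanding any two secants $u,v$ by (4), we conclude that

$$|\langle v,Eu\rangle|\le\theta(\|u\|+\delta)(\|v\|+\delta). \tag{5}$$

*Step 4: Descent.* The errors $u=x_t-x^*$ and $v=x_{t+1}-x^*$ are secants, and $w_t-x^*=(1-\eta)u+\eta Eu$. Take $w=w_t$ and $x=x^*$ in (2), expand the square, and apply (5):

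$$\|v\|^2-\delta^2\le2\langle v,(1-\eta)u+\eta Eu\rangle\le\rho(\|u\|+\delta)(\|v\|+\delta).$$

If $v=0$, then (3) is trivial. Otherwise, dividing by $\|v\|+\delta$ gives $\|v\|-\delta\le\rho(\|u\|+\delta)$, which implies (3). $\square$

For $\theta\le1/5$, the admissible step sizes are

$$\frac1{2(1-\theta)}<\eta<\frac3{2(1+\theta)}.$$

This interval contains the range $\frac1{2(1-\theta)}<\eta<\frac1{1-\theta}$ proposed in [1] for S-REC constant $1-\theta$. The proof in [1] ends with a contraction of the loss, and that form follows too.

**Corollary 1.** *In Theorem 1, take $\theta=1/100$ and $3/4\le\eta\le5/4$. Then $F(x)=\|y-Ax\|^2$ satisfies $F(x_{t+1})\le0.85\,F(x_t)+12\delta^2$.*

**Proof.** Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, (5) gives $\big|\|Au\|-\|u\|\big|\le0.1(\|u\|+\delta)$ for every secant $u$. Apply this to both errors in (3), where $\rho\le0.525$, to get $\sqrt{F(x_{t+1})}\le0.65\sqrt{F(x_t)}+2.4\delta$. Now square and use $(a+b)^2\le2a^2+2b^2$. $\square$

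**Remark 2.** No such error bound holds for arbitrary differentiable generators. Let $G:\mathbb R\to\mathbb R^n$ be a smooth curve that travels along all edges of the integer lattice, coming to rest at each vertex. With its coordinate functions as activations, it is a one-layer network. Its range is closed and lies within $\sqrt n/2$ of every point of $\mathbb R^n$.

Let $m<n$. Gradient steps are orthogonal to $\ker A$, and each exact projection moves a point by at most $\sqrt n/2$. Hence the component of $x_t$ in $\ker A$ has norm at most $t\sqrt n/2$. There are arbitrarily large $x^*\in\mathbb Z^n$ within $\sqrt n/2$ of $\ker A$, and they satisfy

$$\|x_t-x^*\|\ge\|x^*\|-(t+1)\sqrt n/2.$$

For every step size, this rules out a bound $C_1\rho^t\|x^*\|+C_2$ with $\rho<1$ and constants independent of $x^*$.

### 3.2 Contribution II: Solving nonlinear inverse problems

For a general differentiable loss in (1), the $\varepsilon$-PGD algorithm of [1] replaces the gradient step of Algorithm 1 by $w_t=x_t-\eta\nabla F(x_t)$.

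**Definition 2 (Restricted strong convexity and smoothness).** The loss $F$ satisfies RSC/RSS with constants $0<\alpha\le\beta$ if, for all $x,x'\in\mathcal S$,

$$\tfrac\alpha2\|x'-x\|^2\le F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\le\tfrac\beta2\|x'-x\|^2.$$

**Theorem 2.** *Suppose that $F$ satisfies RSC/RSS, $x^*\in\mathcal S$, $\|\nabla F(x^*)\|\le\gamma$ and $\operatorname{diam}\mathcal S\le\Delta$. Let $\eta=1/\beta$. Whenever $x_t\in\mathcal S$, and in particular for all $t\ge1$,*

$$F(x_{t+1})-F(x^*)\le\left(\frac\beta\alpha-1\right)\big(F(x_t)-F(x^*)+\gamma\Delta\big)+\frac{\beta\varepsilon}2.$$

**Proof.** The quadratic $M(x)=F(x_t)+\langle\nabla F(x_t),x-x_t\rangle+\frac\beta2\|x-x_t\|^2$ differs from $\frac\beta2\|x-w_t\|^2$ by a constant. Using RSS, (2) and RSC in turn,

$$F(x_{t+1})\le M(x_{t+1})\le M(x^*)+\tfrac{\beta\varepsilon}2\le F(x^*)+\tfrac{\beta-\alpha}2\|x_t-x^*\|^2+\tfrac{\beta\varepsilon}2.$$

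RSC at $x^*$ gives $\frac\alpha2\|x_t-x^*\|^2\le F(x_t)-F(x^*)+\gamma\Delta$. Substituting this completes the proof. $\square$

Under the assumptions $\beta/\alpha<2$ and $\gamma\Delta=O(\varepsilon)$ made in [1], this is linear convergence to accuracy $O(\varepsilon)$.

## 4 Discussion

The proof of Theorem 1 uses one counting induction, one scalar tail bound and one expansion of a square. Gaussianity enters only through the tail bound for a fixed vector, so any random matrix satisfying that bound works equally well.

Rounding has a small price. In case (L), our measurement count has an additive $k\log n$ term that chaining avoids [2]. This term is absorbed by the $O(kd\log n)$ budget of the theorem.

Like [1], we assume a projection oracle and do not bound its cost. We have not addressed the separate results of [1] on phase retrieval and model mismatch.
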